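# Integrating Big Data and Survey Data under a General Design: The Largest Guaranteed Gain for the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Poisson sampling, the integrated median of Covey, which combines a survey with a selectively collected big data set, has a smaller asymptotic variance than the survey median. We show that under stratified sampling its variance can be larger by an arbitrary factor. We then construct a median that improves on both estimators by explicit margins, for every finite population, every big-data set and every design satisfying a Lindeberg-type condition on its first two moments. For each such design, no estimator can guarantee a larger first-order improvement on either of them.

# 1 Introduction

A probability survey can remove the selection bias of a big data set, and the big data should in turn make the survey more precise; see Rao [1] for a review. Using the weights of Kim and Tam [2], Covey [3] defined an 'integrated median' and proved that its asymptotic variance is at most that of the 'survey median' of Kuk [4]. That result, Theorem 4.1 of [3], assumes an i.i.d. population and Poisson sampling. Covey and Buonamano [5] extend the construction to other designs and estimating equations, and obtain the efficiency comparison when the sample indicators are only weakly dependent. Morikawa and Kim [6] study semiparametric efficiency in a dual-frame model, while Čiginas et al. [7] and Hyllienmark and Strandell [8] draw the survey from outside the big data. Optimal regression in the sense of Montanari [9] can match the best blend of the survey and integrated estimators, but we will see that this can recover very little of the available gain.

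This paper determines how much big data can be guaranteed to improve the median of a given complex survey, with no model for the population or for selection into the big data. To our knowledge, this has not been determined before. In Section 2 we define a new estimator, the 'completed median', and in Section 3 we show that it is consistent. In Section 4 we show that it improves on both earlier medians by explicit margins (Theorem 4.1) and that neither margin can be increased (Theorem 4.2). The theorem of [3] is recovered as a special case. Section 5 concludes, and proofs are in the appendix in Section 7. All results hold for any fixed quantile.

Our estimator inverts a difference estimator of the distribution function, as in Rao, Kovar and Mantel [10]. The new ingredient is the choice of predicted values, which are obtained by projection in the geometry of the design. Projection onto a set of soft labellings was used by Krijthe and Loog [11] to obtain guaranteed improvements in semi-supervised classification. Our lower bound combines the product priors of Godambe and Joshi [12] with the van Trees argument [13].

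# 2 Integrated Estimation by Completion

Let $U=\{1,\ldots,n\}$ be a population with fixed values $X_1,\ldots,X_n$, and let $\rho_i$ be the rank of unit $i$, with ties broken by label. Fix $p\in(0,1)$ and put $m=\lceil np\rceil$. The target is the order statistic $X_{(m)}$. We keep the word 'median' although $p$ need not be $1/2$.

The values are known on a big-data stratum $B$, with indicators $\delta_i$ and complement $C$. This stratum may depend on the values in any way, but not on the realised sample. The survey has inclusion indicators $\alpha_i$, inclusion probabilities $\pi_i>0$ and $\pi_{ij}$ (with $\pi_{ii}=\pi_i$), and weights $d_i=1/\pi_i$. We assume that the inclusion probabilities and the set $B$ are known on the frame.

For $x\in\mathbb R^n$ and $J\subseteq U$, let $x_J$ equal $x$ on $J$ and zero elsewhere. Define

$$Z(x)=\sum_{i}(\alpha_id_i-1)x_i,\qquad Q_{ij}=d_id_j(\pi_{ij}-\pi_i\pi_j),\qquad \langle x,z\rangle=x^\top Qz.$$

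Thus $Z(x)$ is the error of a Horvitz-Thompson total, and $\|x\|^2=\langle x,x\rangle$ is its variance. We write $|x|_1$ and $|x|_\infty$ for the usual norms.

Put $y_i^k=I(\rho_i\le k)-p$ and $y=y^m$. The weights $w_i^A=\alpha_id_i$ and $w_i^{DI}=\delta_i+(1-\delta_i)\alpha_id_i$ give the nondecreasing functions

$$\Psi^e(k)=\sum_i w_i^ey_i^k=k-np+Z(y^k_{J_e}),\qquad e\in\{A,DI\},\tag{1}$$

where $J_A=U$ and $J_{DI}=C$. Let $R^e$ be the smallest $k\ge1$ with $\Psi^e(k)\ge0$. The survey and integrated medians are $\hat\theta_n^e=X_{(R^e)}$. In [3] these are averaged with the versions defined by a strict inequality, which have the same expansion by Lemma 7.4.

Suppose we knew that exactly $b$ big-data units have rank at most $m$. We would then know $y_B$ and the sum of $y_C$. Accordingly, for $0\le b\le|B|$, let $K(b)$ be the set of $x\in[-p,1-p]^n$ such that

- $x_i=1-p$ on the $b$ lowest-ranked units of $B$, and $x_i=-p$ on the rest of $B$;
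- $\sum_{i\in C}(x_i+p)$ is the point of $[0,|C|]$ nearest to $m-b$.

We call the elements of this compact convex set *completions* of the big data. Define

$$\Gamma_e(b)=\min_{x\in K(b)}\|x_{J_e}\|^2,\qquad e\in\{A,DI\},\tag{2}$$

and let $g^e(b)$ be a minimiser, selected by a fixed rule. This is the completion under which estimator $e$ would have the smallest variance.

Take any partition $C_1,\ldots,C_r$ of $C$ that does not depend on the sample. The choice $r=1$ suffices for our guarantees, and finer partitions allow auxiliary information to be used as well. Put

$$G(b)=\Big\{\lambda_Ag^A(b)_C+\lambda_{DI}\,g^{DI}(b)_C+\sum_{l=1}^r\lambda_l1_{C_l}:\ \text{every }\lambda\in[-1,1]\Big\}.$$

Finally, we need a scale for the design. Choose numbers $u_i\ge d_i$ such that

$$\|x\|^2\le\sum_iu_ix_i^2\quad\text{for all }x,\qquad\text{and put}\quad s^2=\sum_iu_i.\tag{3}$$

Such numbers exist for every design, and simple choices are listed in Section 3. The completed median is computed in three steps.

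1. Count the big-data units of rank at most $R^{DI}$, and round down to a multiple of $\lceil s\rceil$ to obtain $\hat b$. Put $\hat y_i=(1-\delta_i)\alpha_id_i\,y_i^{R^{DI}}$.
2. Let $\hat x$ minimise $\|\hat y-x\|$ over $x\in G(\hat b)$.
3. Let $R^*$ be the smallest $k\ge1$ with $\Psi^{DI}(k)\ge Z(\hat x)$, and put $\hat\theta_n^*=X_{(R^*)}$.

Thus $\hat\theta_n^*$ is the weighted quantile of [3] at the corrected level $p+Z(\hat x)/\sum_iw_i^{DI}$. It requires only comparisons between observed values and three convex quadratic programmes. The rounding is Le Cam's discretisation device; see Section 5.7 of van der Vaart [14]. If the unit selected by any of these definitions does not exist or is unobserved, the estimator is set arbitrarily. The proofs show that this has probability tending to zero.

# 3 Consistency

Limits are taken as $n\to\infty$ along an arbitrary sequence of populations, big-data strata and designs, so the results are uniform over populations. Let $\eta$ be the smallest $t>0$ for which

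$$\sum_iu_iI(u_i>ts)\le ts^2.$$

In particular, $\eta\le\max_iu_i/s$.

**Theorem 3.1**
*Assume that:*

a) *The designs satisfy $\eta\to0$.*

b) *The number of cells satisfies $r^4\eta\to0$.*

*Then $R^e-m=O_P(s)=o_P(n)$ for each $e\in\{A,DI,*\}$.*

Assumption a) is a Lindeberg condition. It involves only first- and second-order inclusion probabilities, and it allows unbounded weights, vanishing sampling fractions and $\pi_{ij}=0$. The following choices satisfy (3).

- For Poisson sampling, take $u_i=d_i$. Assumption a) then holds almost surely if the $d_i$ are i.i.d. with finite mean, as in [3].
- If $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$, take $u_i=2d_i$. To see this, split $x$ into its positive and negative parts. This covers stratified simple random sampling, even with one unit per stratum.
- If clusters are drawn by such a design, and at most $k$ units are then drawn independently in each selected cluster, take $u_i=2kd_i$. This follows from the two-stage variance formula and the Cauchy-Schwarz inequality within clusters.
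- For any design, take $u_i=1+\lambda_{\max}(Q)$. Assumption a) then holds if $\lambda_{\max}(Q)=o(n)$. This is exactly the condition that the Horvitz-Thompson mean is mean-square consistent, uniformly over variables with $n^{-1}\sum_ix_i^2\le1$.

Assumption b) follows from a) when $r$ is fixed.

# 4 Asymptotic Unbiasedness and Efficiency of the Completed Median

Let $b_0$ be the number of big-data units of rank at most $m$, and write $\Gamma_e=\Gamma_e(b_0)$. Let $x^*$ minimise $\|y_C-x\|$ over $G(b_0)$, and define

$$\sigma_A^2=\|y\|^2,\qquad\sigma_{DI}^2=\|y_C\|^2,\qquad\sigma_*^2=\|y_C-x^*\|^2.$$

We first measure error in ranks, which requires no density. Values are treated in Theorem 4.3.

**Theorem 4.1**
*Under the assumptions of Theorem 3.1,*

$$\begin{aligned}R^A-m&=-Z(y)+o_P(s),\\ R^{DI}-m&=-Z(y_C)+o_P(s),\\ R^*-m&=-Z(y_C-x^*)+o_P(s).\end{aligned}$$

*The leading terms have mean zero and variances $\sigma_A^2$, $\sigma_{DI}^2$ and $\sigma_*^2$. For every $n$,*

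$$\sigma_*^2\le\min\{\sigma_A^2-\Gamma_A,\ \sigma_{DI}^2-\Gamma_{DI}\}.\tag{4}$$

The first two expansions are linearisations of a familiar kind; compare Francisco and Fuller [15]. The main content is the third expansion together with (4). The next theorem shows that both margins in (4) are the best possible, design by design.

**Theorem 4.2**
*Suppose that $\eta\to0$. For each $n$, fix distinct big-data values and an integer $b$ with $0\le b\le|B|$ and $0\le m-b\le|C|$. Let $\mathcal P_n(L)$ be the set of populations with distinct values that agree with these big data and have $|b_0-b|\le Ls$.*

*Let $\tilde\theta_n$ be any estimator based on the design, the big data and the sample, and put $\tilde R=\#\{i:X_i\le\tilde\theta_n\}$. Then, for $e\in\{A,DI\}$,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\mathcal P_n(L)}\frac{\mathbb E\min\{(\tilde R-m)^2,L^2s^2\}-(\sigma_e^2-\Gamma_e)}{s^2}\ \ge\ 0.\tag{5}$$

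*If $r^4\eta\to0$, the completed median attains equality for both values of $e$.*

We draw three conclusions. First, $\Gamma_A$ is, to first order, the largest reduction in the variance of the survey median that the big data can guarantee. The competitors in (5) need not be unbiased, regular or asymptotically linear. Enlarging $B$ shrinks $K(b_0)$, so more big data never weakens this guarantee.

Second, the completed median improves on the integrated median even in the setting of [3]. Under Poisson sampling with all $\pi_i<1$, the matrix $Q$ is diagonal, and

$$\Gamma_A=\sum_{i\in B}(d_i-1)y_i^2+\Gamma_{DI},\qquad \Gamma_{DI}\ge\frac{(\sum_{i\in C}y_i)^2}{\sum_{i\in C}(d_i-1)^{-1}},$$

by the Cauchy-Schwarz inequality. The sum over $B$ is the gain found in [3]. The further gain $\Gamma_{DI}$ is positive whenever selection leaves $C$ unbalanced about the median.

Finally, under other designs the integrated median may lose to the survey median. Suppose that each unit enters $B$ independently with probability $\beta\in(0,1)$, and let $\sigma_P^2=\sum_i(d_i-1)y_i^2$ be the variance under Poisson sampling. Expanding the quadratic form and averaging over $B$ gives

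$$\mathbb E[\sigma_{DI}^2]=(1-\beta)^2\sigma_A^2+\beta(1-\beta)\sigma_P^2.$$

This exceeds $\sigma_A^2$ whenever the design effect $\sigma_A^2/\sigma_P^2$ is below $(1-\beta)/(2-\beta)$.

We now pass to a superpopulation. The stratum $B$, the design and the cells may be random and depend on the $X_i$. We write $\mathbb E_\alpha$ for expectation over the sample alone.

**Theorem 4.3**
*Let $e\in\{A,DI,*\}$, and assume that:*

a) *The $X_i$ are i.i.d. with distribution function $F$, where $F(\theta_0)=p$ and $F'(\theta_0)=f>0$.*

b) *$s^2=O_P(n)$, and $r^4\eta\to0$ and $\sigma_e^2/n\to v_e$ in probability, for a constant $v_e$.*

c) *For every real $t$, in probability,*

$$\sup_{|x|_\infty\le1}\Big|\mathbb E_\alpha\exp\{\mathrm itZ(x)/\sqrt n\}-\exp\{-t^2\|x\|^2/(2n)\}\Big|\to0.$$

*Then*

$$\sqrt n(\hat\theta_n^e-\theta_0)\Rightarrow N(0,V^e),\qquad V^e=V+\frac{v_e}{f^2},\qquad V=\frac{p(1-p)}{f^2}.$$

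Assumption c) says that Horvitz-Thompson totals of bounded variables are asymptotically normal. It is stated separately because low-order inclusion probabilities do not determine normality [16]. Theorems 4.1 and 4.2 do not use it, and it holds automatically in the two corollaries below. Write $\psi_i=I(X_i\le\theta_0)-p$.

**Corollary 4.1**
*Under Assumption a) of Theorem 4.3, let $(X_i,\pi_i,\delta_i)$ be i.i.d. with $\mathbb E[d_i]<\infty$, and use Poisson sampling. Take $u_i=d_i$, $r=\lceil\eta^{-1/5}\rceil$ and $C_l=\{i\in C:(l-1)/r<\pi_i\le l/r\}$. Let $\mu(\pi_i)=\mathbb E[\psi_i\mid\pi_i,\delta_i=0]$. Then the three medians are asymptotically normal, with*

$$V^A=V+\frac{\mathbb E[(d_i-1)\psi_i^2]}{f^2},\qquad V^{DI}=V^A-\frac{\mathbb E[\delta_i(d_i-1)\psi_i^2]}{f^2},$$

$$V^*=V^{DI}-\frac{\mathbb E[(1-\delta_i)(d_i-1)\mu(\pi_i)^2]}{f^2}.$$

For $p=1/2$, the first two formulas are those of Theorem 4.1 of [3]. The third gives $V^*<V^{DI}$ whenever $\pi_i<1$ almost surely and the big data are biased, in the sense that $\mathbb E[\delta_i\psi_i]\ne0$. The expression for $V^*$ is the known variance of optimally augmented inverse-probability weighting [17]. So the general guarantee costs nothing relative to that method under Poisson sampling.

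**Corollary 4.2**
*Under Assumption a) of Theorem 4.3 with $p=1/2$, let i.i.d. units fall into two equally likely strata, within which $\Pr(X_i\le\theta_0)$ is $(1+\gamma)/2$ and $(1-\gamma)/2$. Let units enter $B$ independently of everything else with probability $\beta\in(0,1)$. For a fixed $d>1$, draw independent simple random samples of size $\lceil n_h/d\rceil$ from the strata, where $n_h$ is the stratum size. With $u_i=2d_i$ and $r=1$, the three medians are asymptotically normal, and*

$$\begin{aligned}V^A/V&=1+(d-1)(1-\gamma^2),\\ V^{DI}/V&=1+(d-1)(1-\beta)\{1-(1-\beta)\gamma^2\},\\ V^*/V&=1+(d-1)(1-\beta)(1-\gamma^2).\end{aligned}$$

When $\gamma=1$, the ratio $V^{DI}/V^A=1+(d-1)\beta(1-\beta)$ is unbounded in $d$. When $d=101$, $\beta=0.5$ and $\gamma=0.9$, the three displayed ratios are $20$, $30.75$ and $10.5$.

The proof also shows that the best blend of the two estimating functions in (1) multiplies the survey's design variance by $(1-\beta)/(1-\beta\gamma^2)$, which tends to one as $\gamma\to1$. The completed median multiplies it by $1-\beta$. In this simple example, post-stratifying by stratum and big-data membership would do as well. Theorem 4.1 does not need such large cells.

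# 5 Conclusion

The efficiency of the integrated median does not carry over from Poisson sampling to complex surveys. The completed median restores it, and improves on both the survey and integrated medians by the largest margins that can be guaranteed.

Two questions remain. First, the estimator uses second-order inclusion probabilities on the whole frame, which the integrated median does not need. How much can be guaranteed when only replicate weights are released? Second, our results describe variances up to $o(s^2)$. What is the corresponding theory when the big data cover almost the whole population, so that the remaining variance is of smaller order?

# 7 Appendix

Assume throughout that $\eta\to0$. Let $H=\{i:u_i>\eta s\}$, so that $\sum_Hu_i\le\eta s^2$. Since $n\le s^2$ and $(1-\eta)s^2\le n\eta s$, we have $s\to\infty$ and $s=o(n)$. By (3), $\|x\|\le s|x|_\infty$. Constants in $O(\cdot)$ may depend on a fixed number $L\ge1$.

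**Lemma 7.1**
*If $|x|_\infty\le1$ and $|x|_1\le Ls$, then $\|x\|^2\le\sum_iu_ix_i^2\le(L+1)\eta s^2$. Also, for every $z$,*

$$\sum_i(Qz)_i^2/u_i\le\|z\|^2.$$

*Proof.*

For the first claim, the units in $H$ contribute at most $\eta s^2$, and the others at most $\eta s|x|_1$. For the second, call the sum $S$ and put $x_i=(Qz)_i/u_i$. Then (3) gives $S=\langle x,z\rangle\le\|x\|\|z\|\le S^{1/2}\|z\|$. ∎

**Lemma 7.2**
*If $g$ minimises $\|a-x\|$ over a convex set $G$, then $\|x-g\|^2\le\|a-x\|^2-\|a-g\|^2$ for all $x\in G$.*

*Proof.*

Differentiating along the segment from $g$ to $x$ gives $\langle g-a,x-g\rangle\ge0$. Now expand $\|(x-g)+(g-a)\|^2$. ∎

Two elements of $K(b)$ differ only on $C$, and $C\subseteq J_e$. Applying Lemma 7.2 with $a=0$ to $\{x_{J_e}:x\in K(b)\}$ therefore gives

$$\|x_C-g^e(b)_C\|^2\le\|x_{J_e}\|^2-\Gamma_e(b),\qquad x\in K(b).\tag{6}$$

**Lemma 7.3**
*Uniformly over $|b-b'|\le Ls$ and $e\in\{A,DI\}$,*

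$$|\Gamma_e(b)-\Gamma_e(b')|=O(\eta^{1/2}s^2),\qquad\|g^e(b)_C-g^e(b')_C\|=O(\eta^{1/4}s).$$

*Proof.*

Any element of $K(b')$ can be moved into $K(b)$ by changing $|b-b'|$ coordinates in $B$, and then moving coordinates in $C$ in one direction by a total of at most $|b-b'|$. The change has supremum norm at most one and $\ell_1$ norm at most $2Ls$. By Lemma 7.1, its restriction to any set has seminorm at most $\varepsilon=\{(2L+1)\eta\}^{1/2}s$.

The same holds with $b$ and $b'$ exchanged, so $|\Gamma_e(b)^{1/2}-\Gamma_e(b')^{1/2}|\le\varepsilon$. Both square roots are at most $s$, which proves the first claim.

Now move $g^e(b')$ in this way to $x\in K(b)$. Then $\|x_{J_e}\|\le\Gamma_e(b)^{1/2}+2\varepsilon$, and (6) gives $\|x_C-g^e(b)_C\|^2\le4\varepsilon s+4\varepsilon^2$. Since $\|x_C-g^e(b')_C\|\le\varepsilon$, the second claim follows. ∎

**Lemma 7.4**
*Let $e\in\{A,DI\}$, and let $T=O_P(s)$ be any random variable. With probability tending to one, $R=\min\{k\ge1:\Psi^e(k)\ge T\}$ exists and is the rank of an observed unit. Moreover,*

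$$R-m=T-Z(y_{J_e})+o_P(s).$$

*The same holds with a strict inequality in the definition of $R$.*

*Proof.*

The variable $Y=\{T-Z(y_{J_e})\}/s$ is bounded in probability. For fixed $t$, the integer $k_t=m+\lfloor ts\rfloor$ lies in $[1,n]$ for large $n$. The vectors $y^{k_t}$ and $y$ differ in $O(s)$ coordinates. Hence (1), Lemma 7.1 and Chebyshev's inequality give

$$\{\Psi^e(k_t)-T\}/s=t-Y+o_P(1).$$

Fix $L$ and $\varepsilon\in(0,1)$. With probability tending to one, the remainder is smaller than $\varepsilon$ in absolute value at all multiples $t$ of $\varepsilon$ in $[-L-2,L+2]$. If also $|Y|\le L$, choose such multiples $t_-\in[Y-2\varepsilon,Y-\varepsilon]$ and $t_+\in[Y+\varepsilon,Y+2\varepsilon]$. Then $\Psi^e(k_{t_-})<T<\Psi^e(k_{t_+})$.

By monotonicity, $k_{t_-}<R\le k_{t_+}$ under either definition. Thus $|(R-m)/s-Y|\le2\varepsilon+1/s$. Also $\Psi^e(R)>\Psi^e(R-1)$, so the unit of rank $R$ has positive weight. Let $L\to\infty$ and $\varepsilon\to0$. ∎

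**Lemma 7.5**
*If $r^4\eta\to0$, then $Z(\hat x)=Z(x^*)+o_P(s)$.*

*Proof.*

By Lemma 7.4, $R^{DI}-m=O_P(s)$. It is therefore enough to work on the event $E=\{|R^{DI}-m|\le Ls\}$ for fixed $L$. On $E$, the integer $\hat b$ is a multiple of $\lceil s\rceil$ within $(L+2)s$ of $b_0$, and there are at most $2L+5$ such multiples.

Let $\mathcal Z$ consist of the vectors $1_{C_l}$ and the vectors $g^e(b)_C$, where $b$ is $b_0$ or one of these multiples in $[0,|B|]$. This is a nonrandom list of $O(r)$ vectors, each of seminorm at most $s$.

Put $W=H\cup\{i:|\rho_i-m|\le Ls\}$. Lemma 7.1 gives $\sum_Wu_i=O(\eta s^2)$. On $E$, we have $y_i^{R^{DI}}=y_i$ for $i\notin W$. Hence, for $z\in\mathcal Z$,

$$|\langle\hat y-y_C,z\rangle|\le|Z(a)|+\sum_{i\in W}(\alpha_id_i+1)|(Qz)_i|,\qquad a_i=y_i(Qz)_iI(i\in C\setminus W).$$

By (3) and Lemma 7.1,

$$\mathbb E[Z(a)^2]\le(\eta s)^2\sum_i(Qz)_i^2/u_i\le\eta^2s^4.$$

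By the Cauchy-Schwarz inequality and the same lemma, the sum over $W$ has expectation at most $2(\sum_Wu_i)^{1/2}\|z\|=O(\eta^{1/2}s^2)$. Summing over $\mathcal Z$, we obtain on $E$

$$\Delta:=\sup_{x\in G(\hat b)}|\langle\hat y-y_C,x\rangle|=O_P(r\eta^{1/2}s^2).$$

The difference $\|\hat y-x\|^2-\|y_C-x\|^2$ equals $-2\langle\hat y-y_C,x\rangle$ plus a term free of $x$. Therefore

$$\|y_C-\hat x\|^2\le\min_{x\in G(\hat b)}\|y_C-x\|^2+4\Delta.$$

By Lemma 7.3, elements of $G(\hat b)$ and $G(b_0)$ with the same coefficients are within $O(\eta^{1/4}s)$ of each other. All have seminorm at most $3s$. Let $x'\in G(b_0)$ have the same coefficients as $\hat x$. Lemma 7.2 gives

$$\|x'-x^*\|^2\le\|y_C-x'\|^2-\sigma_*^2\le4\Delta+O(\eta^{1/4}s^2).$$

Since $r^4\eta\to0$, it follows that

$$\|\hat x-x^*\|^2=O_P\{(r\eta^{1/2}+\eta^{1/4})s^2\}=o_P(s^2/r).$$

Finally, $\hat x-x^*$ lies in the span of $\mathcal Z$. On every sample of positive probability, $Z$ vanishes on the null space of $Q$. Let $\phi_1,\ldots,\phi_k$ be a nonrandom $Q$-orthonormal basis of the span modulo null vectors, so that $k=O(r)$. Then

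$$Z(\hat x-x^*)^2\le\|\hat x-x^*\|^2\sum_{l=1}^kZ(\phi_l)^2.$$

The last sum has expectation $k$, so the right-hand side is $o_P(s^2)$. ∎

*Proof of Theorems 3.1 and 4.1.*

The first two expansions are Lemma 7.4 with $T=0$. For the third, take $e=DI$ and $T=Z(\hat x)$, and apply Lemma 7.5. Each leading term has variance $O(s^2)$, which gives Theorem 3.1.

Since $y\in K(b_0)$ and $g^e(b_0)_C\in G(b_0)$, inequality (6) gives

$$\sigma_*^2\le\|y_C-g^e(b_0)_C\|^2\le\sigma_e^2-\Gamma_e$$

for both values of $e$. This is (4). ∎

*Proof of Theorem 4.2.*

Fix $e$, write $J=J_e$, and fix $M,L\ge1$. We construct a prior on populations and compare two prior averages. Below, $c_M$ denotes constants depending only on $M$.

*The prior.* Put $h=\lceil Ls\rceil$. Choose disjoint sets $C^-,C^+\subseteq C$ of sizes $\min(h,m-b)$ and $\min(h,|C|-m+b)$. Give the units of $C^-$ and then those of $C^+$ fixed increasing values, above the $b$ smallest big-data values and below the others. Put

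$$D=B\cup C^-\cup C^+,\qquad C'=U\setminus D,\qquad b'=b+|C^-|.$$

Then $0\le m-b'\le|C'|$. Either $|C^-|=h$ or $b'=m$, and either $|C^+|=h$ or $|D|-b'=n-m$. So $b'\ge h$ and $|D|-b'\ge h$ for large $n$.

Modify $g^e(b)$ by setting it to $1-p$ on $C^-$ and to $-p$ on $C^+$, and restore its sum by moving coordinates in $C'$ in one direction. The change has $\ell_1$ norm at most $4h$. By Lemma 7.1, the resulting $g\in K(b)$ satisfies

$$\|g_J\|^2=\Gamma_e(b)+o(s^2).\tag{7}$$

From now on, $j$ ranges over $C'$. Put $q_j=g_j+p$, so that $\sum_jq_j=m-b'$, and define

$$\omega_j=q_j(1-q_j),\qquad a_j=(d_j-1)I(j\notin H),\qquad q_j(\tau)=q_j+\tau a_j\omega_j/s,\qquad|\tau|\le M.$$

Since $a_j\le\eta s$, we have $q_j(\tau)\in[0,1]$ for large $n$. Also $q_j(\tau)\{1-q_j(\tau)\}=\omega_j\{1+o(1)\}$, uniformly in $j$ and $\tau$.

Draw $\tau$ from the density $\nu(\tau)=15(M^2-\tau^2)^2/(16M^5)$ on $[-M,M]$. This density vanishes at the endpoints and has Fisher information $10/M^2$. Given $\tau$, draw independent variables $\xi_j\sim\text{Bernoulli}(q_j(\tau))$.

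Give unit $j$ a fixed value below all values in $D$ if $\xi_j=1$, and a fixed value above them otherwise, with all these values distinct. The sample is drawn independently of $(\tau,\xi)$.

Put $N=\sum_j(\xi_j-q_j)$. Then $|\mathbb E[N\mid\tau]|\le Ms$, and the conditional fourth central moment of $N$ is at most $3n^2+n\le4s^4$. Hence $\mathbb E[N^4]\le c_Ms^4$, and the event $\Omega=\{|N|\le Ls/2\}$ has $\Pr(\Omega^c)\le c_M/L^4$.

On $\Omega$, the units of rank at most $m$ are those with $\xi_j=1$ together with the $b'-N$ lowest units of $D$. Thus $|b_0-b|\le|N|$, and the population lies in $\mathcal P_n(L)$.

*The average benchmark.* Put $S_0=\sum_j(d_j-1)\omega_j\le s^2$. Let $\tilde y$ equal $g$ on $D$ and $\xi_j-p$ on $C'$. Its conditional mean given $\tau$ is within $M\eta$ of $g$ in supremum norm, and so within $M\eta s$ in seminorm. Conditional independence and $Q_{jj}=d_j-1$ give

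$$\mathbb E\|\tilde y_J\|^2=\|g_J\|^2+S_0+o(s^2).$$

On $\Omega$, the vectors $y$ and $\tilde y$ differ in $|N|$ coordinates. By (7) and Lemmas 7.1 and 7.3, we have $\sigma_e^2-\Gamma_e=\|\tilde y_J\|^2-\|g_J\|^2+o(s^2)$ uniformly on $\Omega$. Since $\|g_J\|^2\le s^2$,

$$\mathbb E[I(\Omega)(\sigma_e^2-\Gamma_e)]\le S_0+\{c_M/L^4+o(1)\}s^2.\tag{8}$$

*Reduction to estimating $N$.* Let $\tilde k=\#\{i\in D:X_i\le\tilde\theta_n\}$, and let $T$ be the point of $[-Ls/2,Ls/2]$ nearest to $b'-\tilde k$. Then $T$ is a function of the observations $\mathcal O=(\alpha,(\xi_j)_{\alpha_j=1})$.

If $0<\tilde k<|D|$, then $\tilde R-m=N-(b'-\tilde k)$. If $\tilde k=0$, then $\tilde R-m\le N-b'$. If $\tilde k=|D|$, then $\tilde R-m\ge N+|D|-b'$. On $\Omega$, all three cases give $|\tilde R-m|\ge|N-T|$, and also $|N-T|\le Ls$. Off $\Omega$, we have $(N-T)^2\le4N^2\le16N^4/(Ls)^2$. Therefore

$$\mathbb E[I(\Omega)\min\{(\tilde R-m)^2,L^2s^2\}]\ge\mathbb E[(N-T)^2]-c_Ms^2/L^2.\tag{9}$$

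*The Bayes risk.* Let

$$N_0=\mathbb E[N\mid\mathcal O,\tau]=\sum_j\alpha_j(\xi_j-q_j)+\frac{\tau}{s}\sum_j(1-\alpha_j)a_j\omega_j.$$

Conditioning on $(\mathcal O,\tau)$ gives

$$\mathbb E[(N-T)^2]=\sum_j(1-\pi_j)\omega_j+o(s^2)+\mathbb E[(T-N_0)^2].$$

Let $S$ be the derivative in $\tau$ of the log joint density of $(\mathcal O,\tau)$. Units with $\omega_j=0$ are deterministic and do not contribute to it. Put

$$\Lambda=s^{-2}\sum_j(1-\pi_j)a_j\omega_j=s^{-2}\sum_j\pi_ja_j^2\omega_j\le1.$$

The law of $\alpha$ does not depend on $\tau$. Given $(\alpha,\tau)$, the scores of the sampled $\xi_j$ are independent and centred. Hence $\mathbb E[S^2]=10/M^2+\Lambda+o(1)$.

Integration by parts in $\tau$ gives $\mathbb E[(T-N_0)S]=\mathbb E[\partial_\tau N_0]=s\Lambda$. It follows that

$$\mathbb E[(T-N_0)^2]\ge2s\,\mathbb E[(T-N_0)S]-s^2\,\mathbb E[S^2]=\{\Lambda-10/M^2-o(1)\}s^2.$$

For $j\notin H$ we have $(1-\pi_j)(1+a_j)=d_j-1$, and the units in $H$ contribute at most $\eta s^2$ to $S_0$. Thus

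$$\mathbb E[(N-T)^2]\ge S_0-\{10/M^2+o(1)\}s^2.\tag{10}$$

*Conclusion.* Take $L$ large enough that $\Pr(\Omega)\ge1/2$. By (8), (9) and (10), the prior mean of the ratio in (5), conditional on $\Omega$, is at least $-20/M^2-c_M/L^2-o(1)$. The supremum over $\mathcal P_n(L)$ is at least this mean, and it is nondecreasing in $L$. Letting $n$, then $L$, then $M$ tend to infinity proves (5).

For the completed median, Theorem 4.1 and the boundedness and uniform continuity of $t\mapsto\min(t^2,L^2)$ give

$$\mathbb E\min\{(R^*-m)^2,L^2s^2\}\le\sigma_*^2+o(s^2).$$

This holds along every sequence of populations, and hence uniformly. By (4), equality holds in (5). ∎

*Proof of Theorem 4.3.*

Apply Theorem 4.1 conditionally, along subsequences on which $r^4\eta\to0$ almost surely. This gives $R^e-m=-Z(x)+o_P(\sqrt n)$, where $x$ is $y$, $y_C$ or $y_C-x^*$. In each case $x$ does not depend on the sample, $|x|_\infty\le4$ and $\|x\|^2=\sigma_e^2$.

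Let $F_n$ be the empirical distribution function of the population. Under Assumption a), the theorem of Ghosh [18] states that

$$X_{(k)}=\theta_0+\frac{k/n-F_n(\theta_0)}{f}+o_P(n^{-1/2})$$

for nonrandom $k=np+O(\sqrt n)$. Monotonicity in $k$ and a finite grid, as in Lemma 7.4, extend this to random $k=np+O_P(\sqrt n)$. Therefore

$$f\sqrt n(\hat\theta_n^e-\theta_0)=\sqrt n\{p-F_n(\theta_0)\}-Z(x)/\sqrt n+o_P(1).$$

The first term depends only on the population and converges in law to $N(0,p(1-p))$. By b) and c), the conditional characteristic function of the second converges in probability to $\exp(-t^2v_e/2)$. The characteristic function of the sum therefore converges to the product of the two limits. ∎

*Proof of Corollary 4.1.*

The strong law gives $s^2/n\to\mathbb E[d_i]$ and $\eta\to0$ almost surely. Hence $r\to\infty$ and $r^4\eta\to0$. For $|x|_\infty\le1$, the variable $Z(x_H)$ has variance at most $\eta s^2=o(n)$. The remaining terms of $Z(x)$ are independent, centred and bounded by $\eta s=o(\sqrt n)$. Assumption c) follows from the Lindeberg theorem.

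The vectors $y$ and $\psi$ differ in $|nF_n(\theta_0)-m|=O_P(\sqrt n)$ coordinates. By Lemma 7.1, replacing $y$ by $\psi$ changes each variance by $o_P(n)$. The formulas for $V^A$ and $V^{DI}$ then follow from the law of large numbers.

Let $b_1=\#\{i\in B:X_i\le\theta_0\}$. Since $b_1-b_0=O_P(\sqrt n)$, Lemma 7.3 gives

$$\sigma_*^2=\min_{x\in G(b_1)}\|\psi_C-x\|^2+o_P(n).$$

Write $\psi_C=\mu_C+\zeta$, where $\mu_i=\mu(\pi_i)$. Condition on all $(\pi_i,\delta_i)$ and on the big-data values. Then $G(b_1)$ is fixed, and the $\zeta_i$ are independent, centred and bounded by one. For fixed $z$ with $|z|_\infty\le1$, splitting the sum at $H$ gives

$$\mathbb E|\langle\zeta,z\rangle|\le\eta s^2+(\eta s^3)^{1/2}\le2\eta^{1/2}s^2.$$

Apply this to $\mu_C$ and to the $r+2$ generators of $G(b_1)$. Since $r\eta^{1/2}\to0$,

$$\sigma_*^2=\|\zeta\|^2+\min_{x\in G(b_1)}\|\mu_C-x\|^2+o_P(n).$$

For any $\varepsilon>0$, there is a continuous $\tilde\mu:[0,1]\to[-1,1]$ with $\mathbb E[d_i\{\mu(\pi_i)-\tilde\mu(\pi_i)\}^2]<\varepsilon$. The vector equal to $\tilde\mu(l/r)$ on each $C_l$ and zero on $B$ lies in $G(b_1)$, and it approximates $\tilde\mu(\pi_i)$ uniformly on $C$. So the minimum is $o_P(n)$. Finally,

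$$\|\zeta\|^2/n\to\mathbb E[(1-\delta_i)(d_i-1)\{\psi_i^2-\mu(\pi_i)^2\}],$$

which gives $V^*$. ∎

*Proof of Corollary 4.2.*

Almost surely $s^2=O(n)$ and $\eta\to0$. By Hájek [19], a standardised simple random sample total of bounded values is asymptotically normal if the sampling fraction has a limit in $(0,1)$ and the variance diverges. A centred total with variance $o(n)$ is negligible on the scale $\sqrt n$. Arguing along subsequences in each stratum gives Assumption c).

For a set $S$, write $SS(x;S)$ for the sum of squared deviations of $(x_i)_{i\in S}$ from their mean. If $U_1$ and $U_2$ are the strata, then $\|x\|^2=\sum_h\kappa_hSS(x;U_h)$, where $\kappa_h\to d-1$. Replacing $y$ by $\psi$ as above, the law of large numbers gives

$$\frac4n\|y_C+ty_B\|^2\to(d-1)\{1-\beta+t^2\beta-\gamma^2(1-\beta+t\beta)^2\}.$$

The choices $t=1$ and $t=0$ give $V^A$ and $V^{DI}$. The minimum over $t$ is $(d-1)(1-\beta)(1-\gamma^2)/(1-\beta\gamma^2)$, which proves the remark about blends.

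Every $x\in K(b_0)$ equals $y$ on $B$, so $\Gamma_A\ge\sum_h\kappa_hSS(y;B\cap U_h)$. Averaging a completion over $C\cap U_h$ keeps it in $K(b_0)$. It also strictly lowers either objective in (2), unless the completion is already constant there. Hence every element of $G(b_0)$ is constant on each $C\cap U_h$. Together with (4), this gives

$$\sum_h\kappa_hSS(y;C\cap U_h)\le\sigma_*^2\le\sigma_A^2-\sum_h\kappa_hSS(y;B\cap U_h).$$

After division by $n$, both bounds converge in probability to $(d-1)(1-\beta)(1-\gamma^2)/4$. Theorem 4.3 now gives $V^*$. ∎
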